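\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Oc}{\mathcal{O}}

\title{\bf One Lossy Round Makes Distributed Nesterov Methods Rate-Optimal among Linear Algorithms with Identical Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Wang and Shi derived two algorithms from a distributed Nesterov flow. One needs $\Oc(\sqrt\kappa\,\epsilon^{-1/2}\ln\epsilon^{-1})$ iterations for strongly convex objectives, and the other has rate $\Oc(\sqrt\kappa/k)$ for convex objectives, where $\kappa$ is the graph condition number. Much faster methods exist on a perfect network. We show that little improvement is left for linear algorithms once messages may be lost in a single round. Our class consists of all linear algorithms in which identical agents communicate through the Laplacian, with any number of stored and transmitted states. An adversary deletes one-way messages in at most $m\ge1$ rounds. For smooth, $\mu$-strongly convex local objectives with heterogeneity $\zeta$, the best worst-case distance to the minimizer after $K$ rounds is exactly $(1+o(1))\,m\Gamma\zeta/(\mu K)$ on every fixed connected graph, where $\Gamma\le\sqrt{\kappa/2}$ is an explicit graph constant. For smooth convex objectives, the best worst-case gap is asymptotically of order $m\Gamma/K$. On cycles and hypercubes, $\Gamma$ is of order $\sqrt\kappa$. With retuned parameters, the two flow-inspired algorithms keep their rates under such losses. In this model, the dependence of their bounds on the accuracy and the graph can therefore be improved by removing the logarithm and replacing $\sqrt\kappa$ with $\Gamma$, and no further.
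\end{abstract}

\section{Introduction}

In multi-agent optimization, the nodes of a network minimize the average of their private objectives by exchanging messages with neighbors. Most first-order algorithms for this task have a common structure. Every agent runs the same linear recursion, driven by its own gradient and by the graph Laplacian applied to the messages \cite{SVL}. Distributed gradient descent (DGD), primal-dual methods and gradient tracking are all of this kind. When every message arrives, their rates compare as follows.

\begin{itemize}
\item[(i)] For strongly convex objectives, accelerated dual and primal-dual methods reach accuracy $\epsilon$ in $\Oc(\sqrt{\kappa L/\mu}\ln\epsilon^{-1})$ rounds, which is optimal \cite{Scaman,Kovalev}. A multistage accelerated DGD has squared error $\Oc(k^{-4})$ with exact gradients \cite{Fallah}. The bound given by Ren, Wang and Shi \cite{RWS} for their algorithm DNGD-SC is $\Oc(\sqrt\kappa\,\epsilon^{-1/2}\ln\epsilon^{-1})$ rounds.
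\item[(ii)] For convex objectives, D-NG has rate $\Oc(\ln k/k)$ \cite{FDGM}. An accelerated penalty method \cite{APM} and the algorithm DNGD-C of \cite{RWS} have rate $\Oc(\sqrt\kappa/k)$. Inner consensus loops give rates close to $k^{-2}$ in the number of rounds \cite{FDGM,APM}.
\end{itemize}

The bounds of \cite{RWS} thus look far from optimal. Its authors acknowledge this. They argue for DGD on the grounds of low communication cost, and remark that primal-dual variants with the same cost give up robustness. This raises the question of how fast an algorithm can be if some robustness is required of it.

We require very little: the error bound must remain valid when some messages are lost in at most $m$ rounds, and $m=1$ is allowed. The contributions are as follows.

\begin{itemize}
\item[(i)] We prove lower bounds for all linear algorithms with identical agents, as defined in Section \ref{sec:model}. They hold on every connected graph, for arbitrary time-varying coefficients, memory and message size. The graph enters the leading term through one constant $\Gamma$.
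\item[(ii)] We show that DNGD-SC and DNGD-C, suitably tuned, tolerate the losses. On graphs with $\Gamma$ of order $\sqrt\kappa$, DNGD-C has the optimal leading dependence on $k$, $m$ and $\kappa$, and DNGD-SC misses the optimum by a logarithm.
\item[(iii)] We match the lower bounds on every graph, as the horizon tends to infinity, by other choices of coefficients in the same iteration. For strongly convex local objectives, stronger friction and local averaging of the iterates attain the exact leading constant for the distance to the minimizer.
\end{itemize}

\begin{table}[h]
\centering
\caption{Leading terms with $m\ge1$ lossy rounds, as $\epsilon\to0$ or $k\to\infty$. The class of objectives is fixed.}
\medskip
\begin{tabular}{c|c|c}
\hline
\textbf{Algorithm} & \textbf{Strongly convex: rounds for gap $\epsilon$} & \textbf{Convex: rate}\\
\hline
DNGD-SC / DNGD-C, retuned & $\Oc(m\sqrt\kappa\,\epsilon^{-1/2}\ln\epsilon^{-1})$ & $\Oc(m\sqrt\kappa/k)$\\
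Theorems \ref{thm:exact} / \ref{thm:cvx}, known horizon & $\Oc(m\Gamma\,\epsilon^{-1/2})$ & $\Oc(m\Gamma/k)$\\
Every linear algorithm & $\Omega(m\Gamma\,\epsilon^{-1/2})$ & $\Omega(m\Gamma/k)$\\
\hline
\end{tabular}
\end{table}

Our loss model is the one in which Fagnani and Zampieri \cite{FZ} studied how random packet drops shift the limit of consensus. Symmetric link failures preserve the average and still permit rates close to $k^{-2}$ \cite{Random}. Ridgley, Freeman and Lynch \cite{SH} explain how dropped packets can permanently bias exact methods, and they design methods that recover. Recovery does not bound the error soon after a loss, whereas we ask for a bound that holds whenever the losses occur. Protocols that keep a buffer for each neighbor \cite{SH,DHV} lie outside our class.

Lower bounds for linear iterations on quadratics were developed in \cite{ASS}, and a conflict between acceleration and oracle errors was established in \cite{DGN}. Both works treat centralized problems. Our upper bounds use the penalty interpretation of DGD \cite{RWS,Fallah,APM}, standard potentials for Nesterov's method \cite{Nesterov,BG}, error propagation as in \cite{SLB}, and iterate averaging \cite{PJ}. We are not aware of earlier matching bounds for finitely many lossy rounds. The proofs do not rely on the theorems of \cite{RWS}.

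\medskip
\noindent{\bf Notation.} For stacked vectors $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$, we use $\langle x,y\rangle=\frac1n\sum_ix_i^\top y_i$ and its norm $\|\cdot\|$. A point of $\mathbb R^d$ is identified with the stack of its $n$ copies, which preserves the Euclidean norm. We write $\bar x=\frac1n\sum_ix_i$ and $x_\perp=x-\bar x$. A dagger denotes the pseudoinverse.

\section{Problem Definition}

\subsection{Distributed Optimization}

There are $n\ge2$ agents on a connected undirected graph with edge weights $a_{ij}=a_{ji}>0$ and neighbor sets $\mathbb N_i$. The Laplacian $\Lb$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $\kappa=\lambda_n/\lambda_2$. The agents start from the origin and minimize $f=\frac1n\sum_if_i$, whose minimum is $f^*$. Fix $L,R,\zeta>0$ and $0\le\mu\le L$.

\begin{assumption}\label{ass}
Each $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex (convex if $\mu=0$) and has an $L$-Lipschitz gradient. The function $f$ has a minimizer $x^*$ with $\|x^*\|\le R$ and $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\zeta^2$.
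\end{assumption}

Let $\mathcal F_\mu$ be the set of these instances, over all dimensions $d$.

\subsection{Linear Algorithms and Lossy Rounds}\label{sec:model}

In round $k$, agent $i$ hears from a subset $\mathbb N_{i,k}\subseteq\mathbb N_i$ and omits the other neighbors from its sum. Thus $\Lb$ is replaced by
\[
(\Lb_kp)_i=\sum_{j\in\mathbb N_{i,k}}a_{ij}(p_i-p_j).
\]
Round $k$ is \emph{lossy} if $\Lb_k\ne\Lb$. A link may fail in one direction only. A loss pattern is \emph{admissible} if it has at most $m$ lossy rounds, where $m\ge1$.

We call a distributed algorithm \emph{linear} if, on the scalar instances
\begin{equation}\label{eq:quad}
f_i(x)=\tfrac h2(x-b_i)^2,\qquad h>0,
\end{equation}
its outputs $x_{i,k}$ are generated by a recursion
\begin{equation}\label{eq:lin}
\mathbf s_{i,0}=b_i\mathbf u,\qquad
\mathbf s_{i,k+1}=\mathbf M_k\mathbf s_{i,k}-\mathbf B_k\sum_{j\in\mathbb N_{i,k}}a_{ij}(\mathbf s_{i,k}-\mathbf s_{j,k}),\qquad
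x_{i,k}=\mathbf o_k^\top\mathbf s_{i,k}.
\end{equation}
The state $\mathbf s_{i,k}$ may have any finite dimension, and one of its entries may store $b_i$. The coefficients $\mathbf u,\mathbf M_k,\mathbf B_k,\mathbf o_k$ may depend on $h$, the graph, the horizon and $m,L,\mu,R,\zeta$. They may not depend on $i$, on $b$ or on the loss pattern.

On \eqref{eq:quad}, gradients, proximal maps and conjugate gradients are linear in their argument and $b_i$. The class therefore contains the usual DGD, gradient tracking, primal-dual and dual methods and their accelerated versions, with each multiplication by the Laplacian counted as one round. In particular, it contains distributed Nesterov gradient descent,
\begin{equation}\label{eq:dngd}
x_{i,k+1}=y_{i,k}-\eta(\Lb_ky_k)_i-\gamma_k\nabla f_i(y_{i,k}),\qquad
y_{i,k}=x_{i,k}+\theta_k(x_{i,k}-x_{i,k-1}),
\end{equation}
with $x_{i,0}=x_{i,-1}=0$. This iteration discretizes the flow $\ddot X_i+\alpha(t)\dot X_i+(\Lb X)_i+\beta(t)\nabla f_i(X_i)=0$ with time step $\sqrt\eta$. The two algorithms of \cite{RWS} have the form
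\[
\text{DNGD-SC: }\ \gamma_k=\gamma,\ \ \theta_k=\frac{1-\sqrt{\gamma\mu}}{1+\sqrt{\gamma\mu}};
\qquad\quad
\text{DNGD-C: }\ \gamma_k=\frac c{k+1},\ \ \theta_k=\frac{k-1}{k+1}.
\]
The gain in \cite{RWS} is $c=\sqrt\eta$. We leave it free.

\subsection{Problem of Interest}

We want to determine
\[
\mathrm{Dist}(K)=\inf\,\sup_{\mathcal F_\mu}\,\max_i\|x_{i,K}-x^*\|\quad(\mu>0),
\qquad
\mathrm{Gap}(K)=\inf\,\sup_{\mathcal F_0}\,\max_i\big(f(x_{i,K})-f^*\big).
\]
The infima are over linear algorithms, and the suprema also range over admissible loss patterns. All limits are taken with the graph and $m,L,\mu,R,\zeta$ fixed. The answers involve the constant
\begin{equation}\label{eq:Gamma}
\Gamma=\max_{p\in\mathbb R^n,\ \Lb p\ne0}\frac{\TV(p)}{\|\Lb p\|},
\qquad
\TV(p)=\frac1n\sum_{\text{edges }\{i,j\}}a_{ij}|p_i-p_j|.
\end{equation}
In electrical terms, $\Gamma$ is the largest total link current per node produced by injections of unit root mean square.

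\begin{lemma}\label{lem:Gamma}
Every graph has $\Gamma\le\sqrt{\kappa/2}$. A regular edge-transitive graph with unit weights, such as a cycle or a hypercube, has $\Gamma\ge\sqrt{\kappa/(2\pi)}$. A star with unit weights and $n\ge3$ nodes has $\kappa=n$ and $\Gamma\le1$.
\end{lemma}

All proofs are in the appendices.

\section{Strong Convexity with Fixed Coefficients}

We begin with a lower bound that holds for arbitrary coefficients.

\begin{lemma}\label{lem:key}
Fix a linear algorithm, a horizon $K\ge1$ and $h>0$ with $\mu\le h\le L$. Let
\[
S=\frac{m\Gamma\zeta}{h\,(K+m\Gamma\sqrt n)}.
\]
There are an instance \eqref{eq:quad} in $\mathcal F_\mu$ and an admissible loss pattern for which
\[
\frac1n\sum_i|x_{i,K}-x^*|^2\ge\frac1{R^{-2}+S^{-2}}.
\]
\end{lemma}

The reason is a conservation law. Whatever the algorithm stores, its output is a multiple of the local data plus the net result of $K$ transfers along the edges, one per round. To cancel the heterogeneity, these transfers must have total size about $\Gamma\zeta/h$. A transfer that is registered at only one end of its edge changes the network average, and later lossless rounds do not alter that contribution to the output.

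In the rest of this section, $\mu>0$. Taking $h=\mu$ shows that every linear algorithm needs at least
\begin{equation}\label{eq:rounds}
(1-o(1))\,\frac{m\Gamma\zeta}{\sqrt{2\mu\epsilon}}
\end{equation}
rounds to guarantee a gap of $\epsilon\to0$. DNGD-SC comes close to this if the flow is sampled with a time step proportional to $1/m$.

\begin{theorem}\label{thm:sc}
Let Assumption \ref{ass} hold with $\mu>0$. Run DNGD-SC with $\eta=1/(64m^2\lambda_n)$ and $0<\gamma\le\eta\lambda_2/(2nL)$. For every admissible loss pattern and all $i,k$,
\[
f(x_{i,k})-f^*\le16LR^2\big(1-\sqrt{\gamma\mu}\big)^k+1200\,m^2\kappa\zeta^2\gamma .
\]
For small $\epsilon$, the choice $\gamma=\epsilon/(2400m^2\kappa\zeta^2)$ therefore gives a gap of at most $\epsilon$ for all
\[
k\ge\frac{49\,m\sqrt\kappa\,\zeta}{\sqrt{\mu\epsilon}}\ln\frac{32LR^2}\epsilon .
\]
\end{theorem}

The logarithm comes from a contraction factor of the form $1-\Theta(\sqrt{\epsilon/\kappa})$. When $\Gamma$ is of order $\sqrt\kappa$, no time-invariant linear algorithm of bounded state dimension recovers from a loss at a faster order.

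\begin{theorem}\label{thm:lti}
Let $h=\mu>0$, and let \eqref{eq:lin} have coefficients independent of $k$ and state dimension $\nu$. Suppose that there are $K$ and $\rho\in(0,1)$ such that the following hold for all instances \eqref{eq:quad} in $\mathcal F_\mu$ with this $h$ and all patterns with at most one lossy round:
\begin{itemize}
\item[(a)] $f(x_{i,k})-f^*\le\epsilon$ for all $i$ and all $k\ge K$;
\item[(b)] the outputs differ from the lossless outputs by $\Oc(\rho^k)$, with a constant that may depend on the instance and the pattern.
\end{itemize}
If $\sqrt{2\epsilon/\mu}\le\frac14\min\{R,\zeta/\mu\}$, then
\[
1-\rho\le12\,\nu\ln(3\nu)\,\frac{\sqrt{\mu\epsilon}}{\Gamma\zeta}.
\]
\end{theorem}

The logarithm can nevertheless be removed by averaging the iterates over a prescribed window. The same change replaces $\sqrt\kappa$ by $\Gamma$ and attains the constant of Lemma \ref{lem:key}.

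\begin{theorem}\label{thm:exact}
For every connected graph, every $m\ge1$ and every $\mu\in(0,L]$,
\[
\lim_{K\to\infty}K\,\mathrm{Dist}(K)=\frac{m\Gamma\zeta}\mu .
\]
More precisely, fix $\delta\in(0,1]$ and run \eqref{eq:dngd} with
\[
\eta=\frac{\delta^2}{16m^2\kappa\lambda_n},\qquad\gamma_k=K^{-4/3},\qquad\theta_k=1-K^{-1/2}.
\]
Let $T=\lceil K^{11/12}\rceil$, and let $\hat x_i$ be the mean of $x_{i,k}$ over $3T<k\le K$. Then, uniformly over $\mathcal F_\mu$ and admissible loss patterns,
\[
\max_i\|\hat x_i-x^*\|\le(1+\delta+o(1))\,\frac{m\Gamma\zeta}{\mu K}.
\]
\end{theorem}

\begin{remark}\rm
This algorithm sends one $d$-dimensional vector per round, so additional transmitted states cannot improve even the leading constant. The constant is exact for the distance. For the objective gap, the inequality $f(x)-f^*\le\frac L2\|x-x^*\|^2$ gives a number of rounds within a factor $\sqrt{L/\mu}$ of \eqref{eq:rounds}, asymptotically.
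\end{remark}

\section{Convexity with Time-varying Coefficients}

\subsection{The Lower Bound}

For convex objectives, the curvature $h$ in Lemma \ref{lem:key} is free. Choosing it so that $S=R$ gives the following result.

\begin{theorem}\label{thm:low}
For every connected graph, every $m\ge1$ and every $K\ge m\Gamma\zeta/(LR)$,
\[
\mathrm{Gap}(K)\ge\frac{m\Gamma\zeta R}{4(K+m\Gamma\sqrt n)}.
\]
\end{theorem}

Thus one lossy round rules out every uniform $o(1/K)$ guarantee for linear algorithms, already on one-dimensional quadratics.

\subsection{Algorithms That Attain the Bound}

\begin{theorem}\label{thm:c}
Let Assumption \ref{ass} hold with $\mu=0$, and let the loss pattern be admissible. If $\eta,c>0$ and $\eta\lambda_n+cL\le1$, then DNGD-C satisfies $f(x_{i,k})-f^*=\Oc(1/k)$. With
\[
\eta=\frac1{64m^2\lambda_n},\qquad c=\min\Big\{\frac R{8m\sqrt\kappa\,\zeta},\frac1{2L}\Big\},
\]
we have, for all $i$ and $k\ge1$,
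\[
f(x_{i,k})-f^*\le\frac{64\,m\sqrt\kappa\,\zeta R+16LR^2}k+\frac{1024\,nm^2\kappa LR^2}{k^2}.
\]
\end{theorem}

For $c=\sqrt\eta$, the condition $\eta\lambda_n+cL\le1$ is exactly the step size condition of \cite[Theorem 3]{RWS}. Hence the unmodified DNGD-C already has the optimal order in $k$. On the regular edge-transitive graphs of Lemma \ref{lem:Gamma}, the tuned leading term is within an absolute constant of Theorem \ref{thm:low} whenever $LR\le m\sqrt\kappa\,\zeta$. On a star, $\sqrt\kappa$ exceeds $\Gamma$ by a factor of at least $\sqrt n$. A gradient coefficient chosen for the horizon closes this gap.

\begin{theorem}\label{thm:cvx}
Fix $\delta\in(0,1]$ and run \eqref{eq:dngd} with
\[
\eta=\frac{\delta^2}{16m^2\kappa\lambda_n},\qquad\gamma_k=\frac{2R}{m\Gamma\zeta K},\qquad\theta_k=\frac{k-1}{k+2}.
\]
Uniformly over $\mathcal F_0$ and admissible loss patterns,
\[
\max_if(x_{i,K})-f^*\le\big(4(1+\delta)^4+o(1)\big)\frac{m\Gamma\zeta R}K.
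\]
Consequently, for every connected graph and every $m\ge1$,
\[
\frac14\le\liminf_{K\to\infty}\frac{K\,\mathrm{Gap}(K)}{m\Gamma\zeta R}\le\limsup_{K\to\infty}\frac{K\,\mathrm{Gap}(K)}{m\Gamma\zeta R}\le4 .
\]
\end{theorem}

\begin{remark}\rm
The lower bounds need linearity. An agent could send each message $2m+1$ times and take the coordinatewise median of the sums it receives. This would simulate any lossless algorithm at $2m+1$ times the cost. The bounds also do not cover agents that use identities, keep a buffer for each neighbor, or change their coefficients after detecting a loss. They show that some departure from \eqref{eq:lin} is necessary for a faster robust rate.
\end{remark}

\section{A Worked Example}

Take two agents joined by an edge of weight one, so that $\Gamma=1/2$. Let $m=1$, $h=\mu$ and $b_1=-b_2=\zeta/\mu$, so that $x^*=0$. Suppose that each agent first moves to its own minimizer, and that the pair then runs $x_{k+1}=x_k-\eta_k\Lb_kx_k$.

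With $\eta_k=1/2$, one lossless round solves the problem. If agent 1 misses the first message, the estimates become $(\zeta/\mu,0)$. From the next round on, both equal $\zeta/(2\mu)$.

With $\eta_k=1/(2(K-k))$, each agent moves by exactly $\zeta/(\mu K)$ per round of a lossless run. If one message is lost before the last round, the average shifts by half of this amount, and the last round brings both agents to the new average. The final error is $\zeta/(2\mu K)=\Gamma\zeta/(\mu K)$, the value in Theorem \ref{thm:exact}.

\section{Conclusion}

For linear algorithms with identical agents, one lossy round removes the advantage in rate that primal-dual and gradient tracking methods have over distributed Nesterov gradient descent. The optimal orders are $m\Gamma\epsilon^{-1/2}$ rounds for strongly convex local objectives and $m\Gamma/K$ for convex ones. Two questions remain open here: the exact constant in the convex case, and the optimal error at horizons too short for the asymptotic bounds to apply.

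\appendix

\section{Proof of Lemma \ref{lem:Gamma}}

Let $\Delta=\mathrm{tr}(\Lb)/n\le\lambda_n$ be the mean weighted degree. By Cauchy--Schwarz,
\[
\TV(p)^2\le\frac\Delta2\langle p,\Lb p\rangle\le\frac\Delta{2\lambda_2}\|\Lb p\|^2\le\frac\kappa2\|\Lb p\|^2 .
\]
On a regular edge-transitive graph, let $p$ be a standard Gaussian vector in the eigenspace of $\lambda_2$. Its law is invariant under automorphisms, so all edge differences have the same variance $v^2$. Hence $\mathbb E\,\TV(p)=\sqrt{2/\pi}\,v\Delta/2$, while $\mathbb E\|\Lb p\|^2=\lambda_2\mathbb E\langle p,\Lb p\rangle=\lambda_2v^2\Delta/2$. Taking expectations in $\TV(p)\le\Gamma\|\Lb p\|$ gives $\Gamma^2\ge\Delta/(\pi\lambda_2)\ge\kappa/(2\pi)$, because $\lambda_n\le2\Delta$.

A star has $\lambda_2=1$ and $\lambda_n=n$, and $\TV(p)=\frac1n\sum_{\text{leaves }i}|(\Lb p)_i|\le\|\Lb p\|$.

\section{Proofs of Lemma \ref{lem:key} and Theorem \ref{thm:low}}\label{app:key}

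Unrolling \eqref{eq:lin} gives
\begin{equation}\label{eq:unroll}
x_K=\phi_Kb-\sum_{t<K}\Lb_tp_t,
\end{equation}
where
\[
\phi_K=\mathbf o_K^\top\mathbf M_{K-1}\cdots\mathbf M_0\mathbf u,\qquad
(p_t)_i=\mathbf o_K^\top\mathbf M_{K-1}\cdots\mathbf M_{t+1}\mathbf B_t\mathbf s_{i,t}.
\]
The scalar $\phi=\phi_K$ depends neither on $b$ nor on the losses. The vector $p_t$ depends only on $b$ and on the losses before round $t$.

\emph{The instance.} Let $p^*$ attain the maximum in \eqref{eq:Gamma}, scaled so that $\|\Lb p^*\|=\zeta/h$. Choose $x^*=\pm R$ with $(\phi-1)x^*\ge0$, and put $b=x^*+\Lb p^*$. This instance belongs to $\mathcal F_\mu$ and has minimizer $x^*$.

\emph{The losses.} Go through $t=0,\dots,K-1$ in order. Mark round $t$ if fewer than $m$ rounds have been marked and $\TV(p_t)\ge|\phi|S/m$. In a marked round, agent $i$ loses the message of $j$ exactly when $(p_t)_j<(p_t)_i$. Unmarked rounds are lossless. In a marked round,
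\[
-(\Lb_tp_t)_i=\sum_{j\in\mathbb N_i}a_{ij}\max\{(p_t)_j-(p_t)_i,0\}.
\]
Thus $r=-\sum_{\text{marked}}\Lb_tp_t$ has nonnegative entries, and $\bar r=\sum_{\text{marked}}\TV(p_t)$. Let $P=\sum_{\text{unmarked}}p_t$ and $w=\Lb(\phi p^*-P)+r$. Then $x_K-x^*=(\phi-1)x^*+w$ and $\bar w=\bar r\ge0$, so
\begin{equation}\label{eq:split}
\|x_K-x^*\|^2\ge(\phi-1)^2R^2+\|w\|^2 .
\end{equation}

We claim that $\|w\|\ge|\phi|S$. If $m$ rounds are marked, then $\|w\|\ge\bar r\ge|\phi|S$. Otherwise, every unmarked round is below the threshold, and $\TV(P)\le K|\phi|S/m$. Nonnegativity of $r$ gives $\|r\|^2\le n\bar r^2$, and hence
\[
\|\Lb(\phi p^*-P)\|=\|w_\perp-r_\perp\|\le\|w_\perp\|+\sqrt{n-1}\,\bar w\le\sqrt n\,\|w\| .
\]
By the definitions of $S$ and $\Gamma$,
\[
|\phi|S\Big(\frac Km+\Gamma\sqrt n\Big)=\TV(\phi p^*)\le\TV(P)+\TV(\phi p^*-P)\le\frac{K|\phi|S}m+\Gamma\sqrt n\,\|w\| .
\]
This proves the claim. Lemma \ref{lem:key} follows from \eqref{eq:split}, since the minimum of $(\phi-1)^2R^2+\phi^2S^2$ over $\phi$ is $(R^{-2}+S^{-2})^{-1}$.

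For Theorem \ref{thm:low}, take $h=m\Gamma\zeta/(R(K+m\Gamma\sqrt n))\le L$. Then $S=R$, and the mean gap over the agents is $\frac h2\|x_K-x^*\|^2\ge hR^2/4$.

\section{Auxiliary Estimates}

Put $A=\eta\Lb\otimes\mathbf I_d$, $\omega=\sqrt{\eta\lambda_n}$ and $\|x\|_A^2=\langle x,Ax\rangle$. Let $F(x)=\frac1n\sum_if_i(x_i)$. In our inner product, $\nabla F(x)=(\nabla f_i(x_i))_i$, and this map is $L$-Lipschitz. Define
\[
g=\nabla F(x^*),\qquad D(x)=F(x)-f^*-\langle g,x-x^*\rangle\ge0 .
\]
Then $\bar g=0$ and $\|g\|\le\zeta$. Iteration \eqref{eq:dngd} reads
\[
x_{k+1}=(I-A)y_k-\gamma_k\nabla F(y_k)+e_k,\qquad e_k=\eta(\Lb-\Lb_k)y_k .
\]
Let $\chi_k=1$ if round $k$ is lossy and $\chi_k=0$ otherwise. We have
\begin{equation}\label{eq:e}
\|e_k\|\le\sqrt2\,\omega\chi_k\|y_k\|_A\le\sqrt{2\kappa}\,\chi_k\|Ay_k\|,\qquad
\|\bar e_k\|\le\Gamma\chi_k\|Ay_k\| .
\end{equation}
Indeed, weighted degrees are at most $\lambda_n$, so $\|e_{i,k}\|^2\le\eta^2\lambda_n\sum_ja_{ij}\|y_{i,k}-y_{j,k}\|^2$. Averaging over $i$ gives the first inequality, and $\|y\|_A^2\le\|Ay\|^2/(\eta\lambda_2)$ gives the second. For the last, take a unit vector $u\in\mathbb R^d$ and put $p_i=u^\top y_{i,k}$. Each edge contributes at most $\frac\eta na_{ij}|p_i-p_j|$ to $u^\top\bar e_k$. Therefore $u^\top\bar e_k\le\eta\TV(p)\le\Gamma\|Ay_k\|$.

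We use two standard facts. First, if $\Phi\ge0$ has a $\Lambda$-Lipschitz gradient, then $\|\nabla\Phi\|^2\le2\Lambda\Phi$, so $\sqrt{2\Phi}$ is $\sqrt\Lambda$-Lipschitz. Viewing the component $x_i$ as a stack of copies, we have $f(x_i)-f^*=D(x_i)$ and $\|x_i-x\|^2\le n\|x_\perp\|^2$. Consequently,
\begin{equation}\label{eq:gap}
f(x_i)-f^*\le2D(x)+nL\|x_\perp\|^2 .
\end{equation}
Second, let $\Phi$ be $\sigma^2$-strongly convex, $\sigma\ge0$, with a $1$-Lipschitz gradient, and let $x^+=y-\nabla\Phi(y)$. The descent lemma and strong convexity give, for every $x^\circ$,
\begin{equation}\label{eq:step}
2\Phi(x^+)+\|x^+-x^\circ\|^2\le2\Phi(x^\circ)+(1-\sigma^2)\|y-x^\circ\|^2 .
\end{equation}

When $\gamma_k=\gamma$ is constant, we set
\[
z=x^*-\gamma A^\dagger g,\qquad\Psi(x)=\tfrac12\|x-z\|_A^2+\gamma D(x)\ge0 .
\]
Then $Az=-\gamma g$ and $\nabla\Psi(x)=Ax+\gamma\nabla F(x)$. This gradient is $(\omega^2+\gamma L)$-Lipschitz, and $2\Psi(z)\le\gamma L\|z-x^*\|^2$.

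\begin{lemma}\label{lem:cur}
Let $\delta\in(0,1]$, $\eta=\delta^2/(16m^2\kappa\lambda_n)$ and $\rho_0=\sqrt{1-\eta\lambda_2}$. Suppose that $\gamma_k=\gamma$, $|\theta_k|\le1$ and the loss pattern is admissible. Then
\[
\max\{\|Ax_k\|,\|Ay_k\|\}\le(1+\delta+3\rho_0^k)\gamma\zeta+3\gamma\sum_{j<k}\rho_0^{k-1-j}\|\nabla D(y_j)\| .
\]
\end{lemma}

\noindent\emph{Proof.} Consider any recursion $w_{k+1}=(I-A)\hat w_k+\psi_k$ with $\hat w_k=w_k+\theta_k(w_k-w_{k-1})$. Define the seminorm $H(p,q)^2=\|Ap\|^2+\langle q,A(I-A)q\rangle$, and let $H_k=H(w_k,w_k-w_{k-1})$. For an eigenvalue $a$ of $A$, the unforced update is $p'=(1-a)(p+\theta q)$, $q'=p'-p$. Expanding the squares shows that
\[
a^2p'^2+a(1-a)q'^2=(1-a)\big[a^2p^2+a(1-a)\theta^2q^2\big].
\]
Also $H(\psi,\psi)=\|\psi\|_A\le\omega\|\psi\|$, and Cauchy--Schwarz gives $a^2(p+\theta q)^2\le[a^2p^2+a(1-a)q^2]/(1-a)$. Since $a\le1/16$,
\begin{equation}\label{eq:H}
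H_{k+1}\le\rho_0H_k+\omega\|\psi_k\|,\qquad\max\{\|Aw_k\|,\|A\hat w_k\|\}\le\sqrt2H_k .
\end{equation}
Apply this to $w_k=x_k-z$, for which $\psi_k=e_k-\gamma\nabla D(y_k)$ and $H_0\le\gamma\zeta$. Both $\|Ax_k\|$ and $\|Ay_k\|$ are at most $\gamma\zeta+\sqrt2H_k$. By \eqref{eq:e},
\[
H_{k+1}\le\rho_0H_k+\gamma\|\nabla D(y_k)\|+\frac{\delta\chi_k}{2\sqrt2\,m}\big(\gamma\zeta+\sqrt2H_k\big).
\]
As $(1+\delta/(2m\rho_0))^m\le2$, unrolling gives
\[
H_k\le2\rho_0^k\gamma\zeta+\frac{\delta\gamma\zeta}{\sqrt2}+2\gamma\sum_{j<k}\rho_0^{k-1-j}\|\nabla D(y_j)\|,
\]
and the lemma follows. \hfill$\square$

\section{Proof of Theorem \ref{thm:sc}}

Here $\omega=1/(8m)$ and $\sigma:=\sqrt{\gamma\mu}\le1/16$. The function $\Psi$ is $\sigma^2$-strongly convex with a $1$-Lipschitz gradient. Let $x_\gamma$ be its minimizer and $\Psi^*\ge0$ its minimum. Define
\[
v_k=x_{k-1}+\frac{x_k-x_{k-1}}\sigma,\qquad
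E_k^2=2(\Psi(x_k)-\Psi^*)+\sigma^2\|v_k-x_\gamma\|^2,\qquad
G=\|z\|_A\le8m\sqrt\kappa\,\gamma\zeta .
\]

Consider first a lossless step, and take $x^\circ=(1-\sigma)x_k+\sigma x_\gamma$. Then $x_{k+1}-x^\circ=\sigma(v_{k+1}-x_\gamma)$. Since $y_k=(x_k+\sigma v_k)/(1+\sigma)$, convexity of the squared norm and strong convexity of $\Psi$ give
\begin{align*}
(1-\sigma^2)\|y_k-x^\circ\|^2&\le\sigma^2(1-\sigma)\big(\sigma\|x_k-x_\gamma\|^2+\|v_k-x_\gamma\|^2\big),\\
2(\Psi(x^\circ)-\Psi^*)&\le2(1-\sigma)(\Psi(x_k)-\Psi^*)-\sigma^3(1-\sigma)\|x_k-x_\gamma\|^2 .
\end{align*}
Thus \eqref{eq:step} yields $E_{k+1}^2\le(1-\sigma)E_k^2$. Adding $e_k$ to $x_{k+1}$ raises $E_{k+1}$ by at most $\sqrt2\|e_k\|$, because $\sqrt{2(\Psi-\Psi^*)}$ is $1$-Lipschitz.

Since $\Psi-\frac12\|\cdot\|_A^2$ is convex, we have $\|x-x_\gamma\|_A^2\le2(\Psi(x)-\Psi^*)$ for all $x$. At $x=x^*$ this gives $\|x_\gamma\|_A\le G$. Hence
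\[
\|y_k\|_A\le G+\|x_k-x_\gamma\|_A+\sigma\|v_k-x_\gamma\|\le G+\sqrt2E_k .
\]
By \eqref{eq:e}, $E_{k+1}\le\sqrt{1-\sigma}\,(1+4\omega\chi_k)E_k+2\omega\chi_kG$. Since $(1+4\omega)^m\le2$, we obtain
\[
E_k\le2(1-\sigma)^{k/2}E_0+G/2 .
\]
Strong convexity gives $E_0^2\le4\Psi(0)\le2G^2+2\gamma LR^2$. Also $2\Psi^*\le2\Psi(z)\le\gamma LG^2/(\eta\lambda_2)\le G^2/4$. Finally, $\|x_\perp\|^2\le2(\|x-z\|_A^2+G^2)/(\eta\lambda_2)$, so \eqref{eq:gap} and the bound on $\gamma$ give
\[
f(x_{i,k})-f^*\le\frac{2\Psi(x_k)+G^2}\gamma\le\frac{E_k^2+\frac54G^2}\gamma\le16LR^2(1-\sigma)^k+\frac{18G^2}\gamma .
\]
The last term is at most $1200\,m^2\kappa\zeta^2\gamma$.

\section{Proof of Theorem \ref{thm:lti}}

Let $T=\lceil\ln(3\nu)/(1-\rho)\rceil$, so that $\rho^T\le1/(3\nu)$. We first show that a sequence $u_l=\Oc(\rho^l)$ satisfying a constant-coefficient linear recurrence of order $\nu$ obeys
\begin{equation}\label{eq:l1}
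\sum_{l\ge0}|u_l|\le2\nu T\sup_l|u_l| .
\end{equation}
The roots of its minimal polynomial have modulus at most $\rho$. Pad them with zeros to obtain $z_1,\dots,z_\nu$. The polynomial $\prod_j(Z^T-z_j^T)$ in the forward shift $Z$ annihilates the sequence. Its nonleading coefficients have total modulus at most $(1+\rho^T)^\nu-1<1/2$. Summing the resulting recurrence over $l$ gives $\sum_{l\ge\nu T}|u_l|\le\frac12\sum_{l\ge0}|u_l|$, which proves \eqref{eq:l1}.

Put $\delta_0=\sqrt{2\epsilon/\mu}$. By (a), $\|x_k-x^*\|\le\delta_0$ for $k\ge K$. The lossless run with all $b_i=R$ has $x_{i,k}=\phi_kR$, so $\phi_k\ge3/4$ for $k\ge K$.

Now take $b=\Lb p^*$, with $p^*$ as in Appendix \ref{app:key}, so that $x^*=0$. Using the lossless states, define $p_{t,l}=(\mathbf o^\top\mathbf M^l\mathbf B\mathbf s_{i,t})_i$ and
\[
\ell(p)=\frac1n\sum_i\ \sum_{j\in\mathbb N_i:\ p_j^*<p_i^*}a_{ij}(p_i-p_j),\qquad u_{t,l}=\ell(p_{t,l}).
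\]
We have $|\ell(p)|\le\TV(p)\le\Gamma\|\Lb p\|$ and $\ell(p^*)=\Gamma\zeta/\mu$.

Suppose that in round $t$, and in no other round, agent $i$ loses the message of $j$ whenever $p_j^*<p_i^*$. By \eqref{eq:unroll}, the mean output at time $t+1+l$ is then $u_{t,l}$, while the lossless mean output is zero. Thus (b) gives $u_{t,l}=\Oc(\rho^l)$ for each $t$, and (a) gives $|u_{t,l}|\le\delta_0$ for $t\ge K$. By the Cayley--Hamilton theorem, \eqref{eq:l1} applies, and $\sum_l|u_{t,l}|\le2\nu T\delta_0$ for $t\ge K$.

In the lossless run, $x_k=\Lb(\phi_kp^*-\sum_{t<k}p_{t,k-1-t})$. For $k\ge K$, this implies
\[
\sum_{t<k}u_{t,k-1-t}\ge\frac{\phi_k\Gamma\zeta}\mu-\Gamma\delta_0\ge\frac{\Gamma\zeta}{2\mu}.
\]
Average over $K\le k<K+N$ and let $N\to\infty$. The terms with $t<K$ have a finite total, so $\Gamma\zeta/(2\mu)\le2\nu T\delta_0$. The theorem follows from $T\le2\ln(3\nu)/(1-\rho)$ and $8\sqrt2<12$.

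\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Lemma \ref{lem:key} with $h=\mu$ gives $\liminf K\,\mathrm{Dist}(K)\ge m\Gamma\zeta/\mu$. The averaged algorithm is linear and $\delta$ is arbitrary, so it remains to prove the bound on $\hat x_i$. Throughout, $K$ is large. The constants $C$ and the terms $o(1)$ depend only on the graph and on $m,\delta,L,\mu,R,\zeta$.

\emph{The network average.} Let $\gamma=K^{-4/3}$, $\alpha=K^{-1/2}$ and $\tau=\gamma/\alpha=K^{-5/6}$. The increments $q_k=\bar x_k-\bar x_{k-1}$ satisfy
\[
q_{k+1}=(1-\alpha)q_k-\gamma\nabla f(\bar y_k)+\xi_k,\qquad
\|\xi_k\|\le\|\bar e_k\|+\gamma L\|y_{k,\perp}\|\le(\Gamma\chi_k+C\gamma)\|Ay_k\| .
\]
Put $u_k=\bar x_k+\frac{1-\alpha}\alpha q_k$, $d_k=\|u_k-x^*\|$ and $r_k=\|q_k\|/\alpha$. Then $u_{k+1}=u_k-\tau\nabla f(\bar y_k)+\xi_k/\alpha$, and both $\bar x_k$ and $\bar y_k$ are within $r_k$ of $u_k$. A gradient step of size $\tau\le1/L$ contracts the distance to $x^*$ by the factor $1-\tau\mu$. Therefore
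\begin{align*}
d_{k+1}&\le(1-\tau\mu)d_k+\tau Lr_k+\|\xi_k\|/\alpha,\\
r_{k+1}&\le(1-\alpha)r_k+\tau L(d_k+r_k)+\|\xi_k\|/\alpha .
\end{align*}
Let $U_k=d_k+K^{-1/6}r_k$ and $\mu'=\mu-LK^{-1/6}$. Since $\tau K^{1/6}=o(\alpha)$,
\begin{equation}\label{eq:U}
U_{k+1}\le(1-\tau\mu')U_k+(1+K^{-1/6})\|\xi_k\|/\alpha .
\end{equation}
Moreover, $U_0\le R$, and
\begin{equation}\label{eq:UD}
\|\bar x_k-x^*\|\le K^{1/6}U_k,\qquad
\|\nabla D(y_k)\|\le L\|y_k-x^*\|\le LK^{1/6}U_k+C\|Ay_k\| .
\end{equation}

\emph{A first bound.} Suppose that $U_j\le2R$ for all $j\le k$, where $k<K$. Insert \eqref{eq:UD} in Lemma \ref{lem:cur} and absorb the term $C\gamma\max_{j\le k}\|Ay_j\|$ into the left side. This gives $\max_{j\le k}\|Ay_j\|\le C\gamma K^{1/6}$. Since $\gamma K\le1$, we get $\sum_{j\le k}\|\xi_j\|/\alpha\le CK^{-2/3}$. By \eqref{eq:U},
\[
U_{k+1}\le(1-\tau\mu')^{k+1}R+CK^{-2/3}\le2R .
\]
By induction, these estimates hold for all $k<K$.

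\emph{The sharp bound.} Both $(1-\tau\mu')^T\le\exp(-\mu'K^{1/12})$ and $\rho_0^T$ decay faster than any power of $K$. Thus $\|\nabla D(y_k)\|\le CK^{-1/2}$ for $T\le k<K$, while $\|\nabla D(y_k)\|\le CK^{1/6}$ for $k<T$. Lemma \ref{lem:cur} now gives
\begin{equation}\label{eq:sharp}
\max\{\|Ax_k\|,\|Ay_k\|\}\le(1+\delta+o(1))\gamma\zeta,\qquad2T\le k\le K .
\end{equation}
As $\gamma K\to0$, it follows that $\sum_{2T\le k<K}\|\xi_k\|/\alpha\le(1+\delta+o(1))\,\tau m\Gamma\zeta$. Unrolling \eqref{eq:U} from time $2T$ yields
\[
\max_{3T\le k\le K}U_k\le C\tau,\qquad
\sum_{3T<k\le K}U_k\le(1+\delta+o(1))\frac{m\Gamma\zeta}\mu .
\]
The definition of $u_k$ gives the telescoping identity
\[
\sum_{3T<k\le K}(\bar x_k-x^*)=\sum_{3T<k\le K}(u_k-x^*)-\frac{1-\alpha}\alpha(\bar x_K-\bar x_{3T}).
\]
The sum on the right has norm at most $\sum_{3T<k\le K}U_k$. By \eqref{eq:UD}, the last term has norm at most $CK^{1/6}\tau/\alpha=CK^{-1/6}$. Finally, \eqref{eq:sharp} gives $\|x_{i,k}-\bar x_k\|\le C\gamma=o(1/K)$ in the averaging window. Dividing by $K-3T=(1-o(1))K$ completes the proof.

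\section{Proof of Theorem \ref{thm:c}}

Let $v_k=kx_k-(k-1)x_{k-1}$, so that $(k+1)y_k=kx_k+v_k$, and let $G=c\|A^\dagger g\|_A$. We use the Lyapunov function of \cite{RWS}, doubled and shifted by $G^2$ to make it a sum of nonnegative terms:
\begin{align*}
E_k^2&=k^2\|x_k\|_A^2+2ck(F(x_k)-f^*)+\|v_k-x^*\|^2+G^2\\
&=\|kx_k+cA^\dagger g\|_A^2+2ckD(x_k)+\|v_k-x^*\|^2 .
\end{align*}
For a lossless step, apply \eqref{eq:step} with $\sigma=0$ to $\Phi=\frac12\|\cdot\|_A^2+\frac c{k+1}(F-f^*)$ and $x^\circ=(kx_k+x^*)/(k+1)$. We have $(k+1)(y_k-x^\circ)=v_k-x^*$ and $(k+1)(x_{k+1}-x^\circ)=v_{k+1}-x^*$. Since $Ax^*=0$ and $F$ is convex,
\[
2(k+1)^2\Phi(x^\circ)\le k^2\|x_k\|_A^2+2ck(F(x_k)-f^*).
\]
Hence $E_{k+1}\le E_k$.

By the second expression for $E_k$, adding $e_k$ to $x_{k+1}$ raises $E_{k+1}$ by at most
\[
(k+1)\sqrt{\omega^2+cL+1}\,\|e_k\|\le\sqrt2\,(k+1)\|e_k\|.
\]
Also $(k+1)\|y_k\|_A\le\sqrt2E_k+G$ and $G\le E_0$. By \eqref{eq:e}, a lossy step therefore satisfies $E_{k+1}\le(1+5\omega)\max\{E_k,E_0\}$. Thus $E_k\le(1+5\omega)^mE_0$ for all $k$, and \eqref{eq:gap} gives
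\[
f(x_{i,k})-f^*\le\frac{E_k^2}{ck}+\frac{nL(E_k+G)^2}{\eta\lambda_2k^2}=\Oc(1/k).
\]
For the stated parameters, $G\le c\zeta/\sqrt{\eta\lambda_2}\le R$, $E_0^2\le2R^2$ and $(1+5\omega)^m\le2$. Substituting $E_k^2\le8R^2$ and $E_k+G\le4R$ gives the explicit bound.

\section{Proof of Theorem \ref{thm:cvx}}

We keep the conventions of Appendix \ref{app:exact} for $C$ and $o(1)$. Write $\gamma=2R/(m\Gamma\zeta K)$ and
\[
Q=\sum_{k<K}\chi_k(k+2)\|Ay_k\| .
\]

\emph{Removing the zero-mean part of the losses.} Let $w_0=w_{-1}=0$ and $w_{k+1}=(I-A)\hat w_k+e_{k,\perp}$, with $\hat w_k$ as in the proof of Lemma \ref{lem:cur}. These vectors have zero mean, so \eqref{eq:H} gives $\|w_k\|+\|\hat w_k\|\le C\sum_{j<k}\rho_0^{k-1-j}\|e_j\|$. By \eqref{eq:e},
\begin{equation}\label{eq:w}
\sum_{k\le K}(k+2)\big(\|w_k\|+\|\hat w_k\|\big)\le CQ .
\end{equation}
The sequences $x_k'=x_k-w_k$ and $y_k'=y_k-\hat w_k$ satisfy
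\[
x_{k+1}'=y_k'-\nabla\Psi(y_k')+e_k',\qquad e_k'=\bar e_k-\gamma\big(\nabla F(y_k)-\nabla F(y_k')\big).
\]
By \eqref{eq:e} and \eqref{eq:w}, $\sum_{k<K}(k+2)\|e_k'\|\le(\Gamma+C\gamma)Q$.

\emph{The potential.} Let $t_k=(k+1)/2$ and $v_k=x_{k-1}'+t_k(x_k'-x_{k-1}')$. Put $E_0=\|z\|$ and $E_k^2=2t_k^2\Psi(x_k')+\|v_k-z\|^2$ for $k\ge1$. Apply \eqref{eq:step} to $\Psi$ with $\sigma=0$ and $x^\circ=(1-1/t_{k+1})x_k'+z/t_{k+1}$, for which $t_{k+1}(y_k'-x^\circ)=v_k-z$. We have $t_{k+1}^2-t_{k+1}\le t_k^2$ and $t_1^2-t_1=0$. By convexity of $\Psi$, a step with $e_k'=0$ would give $E_{k+1}^2\le E_k^2+2t_{k+1}\Psi(z)$. Since $\sqrt{1+\omega^2+\gamma L}\le1+\delta$, the actual step gives
\[
E_{k+1}\le\sqrt{E_k^2+2t_{k+1}\Psi(z)}+(1+\delta)t_{k+1}\|e_k'\| .
\]
Here $\sum_{k<K}2t_{k+1}\Psi(z)\le CK^2\gamma^3=o(1)$ and $\|z\|\le R+C\gamma$. Induction, using $\sqrt{(a+b)^2+s}\le\sqrt{a^2+s}+b$ for $a,b,s\ge0$, shows that $E=\max_{k\le K}E_k$ satisfies
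\begin{equation}\label{eq:EQ}
E\le R+o(1)+\tfrac{1+\delta}2(\Gamma+C\gamma)Q .
\end{equation}

\emph{Bounding $Q$.} Each $x_j'$ is a convex combination of $v_0,\dots,v_j$, so $\|x_j'-z\|\le E$. For $1\le j<K$, we therefore have
\[
\|y_j'-x_j'\|\le\frac{\|v_j-x_{j-1}'\|}{t_j}\le\frac{2E}{t_j},\qquad
\|\nabla D(x_j')\|\le\sqrt{2LD(x_j')}\le\sqrt{\frac L\gamma}\,\frac E{t_j}.
\]
Together with \eqref{eq:w} and $\|\nabla D(y_0)\|\le LR$, this gives
\[
(j+2)\|\nabla D(y_j)\|\le C\big(1+Q+E/\sqrt\gamma\big),\qquad 0\le j<K .
\]
Insert this in Lemma \ref{lem:cur}. The quantities $(k+2)\rho_0^k$ and $(k+2)\sum_{j<k}\rho_0^{k-1-j}/(j+2)$ are bounded in $k$, so
\[
Q\le(1+\delta)m(K+1)\gamma\zeta+C\sqrt\gamma\,(1+E+Q)\le\frac{2(1+\delta)R}\Gamma+o(1)\,(1+E+Q).
\]
Combining this with \eqref{eq:EQ} gives $Q\le2(1+\delta)R/\Gamma+o(1)$ and $E\le2(1+\delta)^2R+o(1)$.

\emph{The output.} We have $\|x_K'-z\|_A\le E/t_K$, $\|z_\perp\|\le C\gamma$ and $\|w_K\|\le C/K$. Hence the stack of copies of $x_{i,K}$ is within $C/K$ of $x_K'$. Since $\sqrt{2D}$ is $\sqrt L$-Lipschitz,
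\[
\sqrt{2(f(x_{i,K})-f^*)}\le\sqrt{2D(x_K')}+\frac CK\le\frac{2E}{K\sqrt\gamma}+\frac CK .
\]
Squaring and substituting $\gamma$ proves the first claim. The second follows from Theorem \ref{thm:low} and from letting $\delta\to0$.

\end{document}
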